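# Volume, Mean Curvature and the Iteration Complexity of Diffusion Models Under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data on a $d$-dimensional manifold, Potaptchik, Azangulov and Deligiannidis showed that the DDPM sampler converges in about $dC$ steps, where $C$ is a logarithmic measure of volume and reach. We determine how far this bound can be improved. For every $d\ge1$ we construct a connected manifold of constant reach whose uniform measure requires order $dC$ steps, with exact scores and on every schedule. The obstruction is already present for curves. We then show that it is measured by a scale-invariant quantity $\mathcal W$, the deficit in the logarithmic Sobolev inequality for submanifolds. For uniform measures, $\mathcal W$ depends only on the volume and the mean squared mean curvature. At constant accuracy, the worst-case number of DDPM steps is $\sqrt d+\mathcal W$, up to logarithms of the stopping time. The upper bound does not involve the reach or the ambient dimension.

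## 1 Introduction

Diffusion models (Ho et al., 2020) generate a sample by removing Gaussian noise in many small steps. Each step costs one evaluation of a score network, so the number of steps, or *iteration complexity*, determines the cost of sampling. For the standard DDPM sampler in $\mathbb R^D$ this number is at most nearly linear in $D$ (Benton et al., 2024).

When the data lie on a $d$-dimensional manifold $M$, the dependence on $D$ can be replaced by a polynomial in $d$ (Li and Yan, 2024; Azangulov et al., 2024). Potaptchik et al. (2024) and Huang et al. (2024) made it linear. The former assume that the volume and density are controlled by $e^{dC}$ and that $M$ is flat at scale $e^{-C}$. They obtain $dC$ steps, up to logarithmic factors. Later bounds improve the dependence on accuracy in total variation (Liang et al., 2025), or replace the geometric assumptions by a mutual information (Aghapour and Bayraktar, 2026). On a manifold these bounds remain linear in $d$.

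Potaptchik et al. give two arguments that their result cannot be improved. The first is that the KL error of a product measure is proportional to $d$ on a fixed schedule. This does not force a linear number of steps $K$, because the error of each factor can decay like $K^{-2}$. For Gaussians and standard schedules, the resulting lower bound is $\sqrt d$ (Jiao et al., 2025). The second argument uses Hilbert curves to show that some control of the geometry is needed. It does not say which geometric quantity matters or how many steps it costs.

Two other lines of work obtain sublinear rates. Jiao et al. (2025) show that DDPM needs about $L\sqrt D$ steps when the normalized scores are $L$-Lipschitz with high probability. Chen et al. (2026) and Wang and Zhang (2026) reach square-root complexity with adaptive predictor–corrector samplers, at the price of amplifying the score error. These two papers and Xun and Price (2026) also prove lower bounds for all samplers, using adversarially perturbed scores. Those bounds do not determine the discretization error of DDPM.

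### Our Contribution

We prove lower and upper bounds that match up to logarithms.

* **A lower bound (Theorem 1).** There is a closed curve of length about $e^n$ and constant reach, in dimension polynomial in $n$, on which DDPM with exact scores needs order $n$ steps. The schedule may be tuned to the curve. Products with spheres show that the factor $dC$ is necessary for every $d$.
* **A matching upper bound (Theorem 2).** DDPM converges in about $\sqrt d+\mathcal W$ steps and does not amplify the score error. For the uniform measure on $M$, with mean curvature vector $H$,
$$\mathcal W=\log\operatorname{Vol}M+\frac d2\log\frac{\mathbb E\|H\|^2}{2\pi e\,d}.$$
This quantity is bounded for round spheres of every dimension.

Thus dimension alone costs $\sqrt d$ steps, and any further cost is accounted for by $\mathcal W$.

Sections 2 and 3 describe the setting and the sampler. Section 4 states the results, and Sections 5 and 6 prove the two theorems. Section 7 concludes.

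## 2 Preliminaries

### 2.1 Diffusion Models

Let $X=X_0\sim\mu$ on $\mathbb R^D$, and put $c_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The forward process has marginals $X_t=c_tX+\sigma_tZ$, with $Z$ standard normal, and densities $p_t$. A *schedule* is a sequence $0=t_0<\dots<t_K=T-\delta$ with $\delta>0$. Write $\gamma_k=t_{k+1}-t_k$. Given estimates $\hat s_t$ of $\nabla\log p_t$, the DDPM sampler is
$$
\hat Y_{t_{k+1}}=\frac{\hat Y_{t_k}+\sigma_{\gamma_k}^2\hat s_{T-t_k}(\hat Y_{t_k})}{c_{\gamma_k}}+\sigma_{\gamma_k}\frac{\sigma_{T-t_{k+1}}}{\sigma_{T-t_k}}Z_k,\qquad \hat Y_0\sim\mathcal N(0,\sigma_T^2I),\tag{1}
$$
where the $Z_k$ are independent standard normal vectors.

This is the update of Potaptchik et al. We start from variance $\sigma_T^2$ instead of $1$, which removes $D$ from the initialization error (see also Koike, 2026). If $T\ge\log D$ and $\mathbb E\|X\|^2\le1$, both initial laws are within $O(1/D)$ of $p_T$ in total variation. Our lower bounds then hold for all three initializations, up to this error.

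### 2.2 Assumptions and Notation

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

**Assumption 1.** The measure $\mu$ has a positive $C^1$ density $p_0$ with respect to the volume of a smooth compact $d$-dimensional submanifold $M\subset\mathbb R^D$ without boundary.

**Assumption 2.** $\mathbb E\|X\|^2\le1$.

Let $H$ be the mean curvature vector of $M$, that is, the trace of the second fundamental form. Define
$$
J=\mathbb E\big[\|\nabla_M\log p_0(X)\|^2+\|H(X)\|^2\big],\qquad
\mathcal W(\mu)=-\mathbb E\log p_0(X)+\frac d2\log\frac{J}{2\pi e\,d}.\tag{2}
$$
The quantity $\mathcal W$ is invariant under rigid motions and dilations. The inequality $\mathcal W\ge0$ is the scale-optimized form of the sharp logarithmic Sobolev inequality of Brendle (2022), which refines Ecker (2000). We therefore call $\mathcal W$ the *deficit*. The following examples come directly from (2).

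* The uniform measure on $S^d$ has $\mathcal W=O(1)$, by Stirling's formula.
* A density on $S^d$ with $L$-Lipschitz logarithm has $\mathcal W\le L^2/(2d)+O(1)$.
* The uniform measure on a minimal submanifold of a unit sphere has $\mathcal W=\log(\operatorname{Vol}M/\operatorname{Vol}S^d)+O(1)$.
* Mixing $N$ disjoint congruent copies of a measure adds at most $\log N$, however close the copies are.
* If $\operatorname{Vol}M\le e^{dC}$, the reach is at least $e^{-C}$ and $\|\nabla_M\log p_0\|\le de^C$, then $\mathcal W\le2dC+\frac d2\log d$.

Unlike Potaptchik et al., we differentiate the density. Its gradient enters only through a logarithm.

## 3 Discretization Scheme

We index time by the signal-to-noise ratio $s=c_t^2/\sigma_t^2$. Then $(c_t/\sigma_t^2)X_t$ has the law of
$$U_s=sX+W_s,$$
where $W$ is a Brownian motion independent of $X$. Given $(U_r)_{r\le s}$, the law of $X$ is proportional to $\exp(\langle U_s,x\rangle-s\|x\|^2/2)\,\mu(dx)$. Denote its mean by $m_s=m(s,U_s)$ and its covariance by $\Sigma_s=\nabla_um(s,U_s)$.

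Set $s_k=1/(e^{2(T-t_k)}-1)$ and $h_k=s_{k+1}-s_k$. Substituting $\hat U_k=(c_{T-t_k}/\sigma^2_{T-t_k})\hat Y_{t_k}$ in (1) gives
$$
\hat U_{k+1}=\hat U_k+h_k\hat m_k(\hat U_k)+\sqrt{h_k}\,Z_k,\qquad \hat U_0\sim\mathcal N(0,s_0I).\tag{3}
$$
Here $\hat m_k$ is the estimate of $m(s_k,\cdot)$ obtained from $\hat s_{T-t_k}$ by Tweedie's formula.

**Assumption 3.** $\sum_{k<K}h_k\,\mathbb E\|\hat m_k(U_{s_k})-m_{s_k}\|^2\le\varepsilon_{\rm score}^2$.

When $h_k\le s_k/2$, this sum is within a constant factor of the usual score error, weighted by $\gamma_k$.

Let $I(s)$ be the mutual information between $X$ and $U_s$, and let $\operatorname{mmse}(s)=\mathbb E\|X-m_s\|^2$. We use two standard identities, valid for bounded $X$ (Guo et al., 2005; El Alaoui and Montanari, 2022):
$$
I'(s)=\tfrac12\operatorname{mmse}(s),\qquad \operatorname{mmse}'(s)=-\mathbb E\|\Sigma_s\|_F^2.\tag{4}
$$

## 4 Main Results

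**Theorem 1.** *There are universal constants $c,n_0>0$ with the following property. For all integers $d\ge1$ and $n\ge n_0$ there is a connected $d$-dimensional manifold $M\subset\mathbb R^D$, with $D\le12n^7+d$, whose uniform measure $\mu$ satisfies Assumptions 1–2 and*
$$
\operatorname{diam}M\le1,\qquad \operatorname{reach}M\ge c,\qquad |\log\operatorname{Vol}M|\le n+O(d\log 2d),\qquad \mathcal W(\mu)\le n+\tfrac12\log d+O(1).
$$
*For every schedule with $K\le cn$ and $\delta\le c/n$, DDPM with exact scores satisfies*
$$\mathsf{TV}(X_\delta,\hat Y_{T-\delta})\ge\tfrac12 .$$

For $n\ge d\log 2d$, the complexity parameter of Potaptchik et al. is $C\lesssim n/d$. The theorem then says that order $dC$ steps are necessary. A bound on the reach alone does not prevent this. For $d\ge2$ a bound on the volume alone does not either, since the spherical factor in our construction can be shrunk freely.

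The next result shows that the lower bound is attained.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $T\ge1$, and that $h_k\le\kappa s_k$ for all $k$, where $\kappa\le1/2$. Then*
$$
\mathsf{KL}(X_\delta\,\|\,\hat Y_{T-\delta})\le\varepsilon_{\rm score}^2+e^{-2T}+44\,\kappa\,\mathcal W(\mu)+d\kappa^2\log\Big(1+\frac1{d\delta}\Big).
$$

The first two terms come from score estimation and initialization. The last two make up the discretization error. The deficit multiplies the step size, while the dimension multiplies its square. The schedule of Potaptchik et al. with parameter $\kappa_0\le1/8$ satisfies the hypothesis with $\kappa=e^{3\kappa_0}-1$. Taking the $s_k$ in geometric progression gives the following.

**Corollary 3.** *Let $\varepsilon,\delta\in(0,1)$, $T=1+\log\varepsilon^{-1}$ and $\Lambda=2T+\log\delta^{-1}$. Under Assumptions 1–3, the geometric schedule with $K\ge3\Lambda$ steps satisfies*
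$$
\mathsf{KL}(X_\delta\,\|\,\hat Y_{T-\delta})\lesssim\varepsilon^2+\varepsilon_{\rm score}^2+\frac{\Lambda\,\mathcal W(\mu)}{K}+\frac{d\Lambda^3}{K^2}.
$$

**Tightness of both terms.** The $\sqrt d$ term is also necessary. For Gaussian targets and standard schedules this is due to Jiao et al. (2025). Appendix B gives the short extension to all schedules and to compact manifolds.

**Proposition 4.** *For every schedule with $K+1\le\sqrt d/32$ and $\delta\le1/(18d)$, there is a measure satisfying Assumptions 1–2, with $\mathcal W\le1$, for which DDPM with exact scores has total variation error at least $1/2$.*

Let $K^*(d,w,\delta)$ be the least $K$ such that some $K$-step schedule, with exact scores, has total variation error at most $1/4$ for all $D$ and all $\mu$ satisfying Assumptions 1–2 with $\mathcal W(\mu)\le w$.

**Corollary 5.** *There are universal constants $c,w_0>0$ such that, for all $d\ge1$, $w\ge w_0$ and $\delta\le c/(d+w)$,*
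$$
\sqrt d+w\ \lesssim\ K^*(d,w,\delta)\ \lesssim\ \sqrt d\,\log^{3/2}\delta^{-1}+w\log\delta^{-1}.
$$

*Proof.* The upper bound follows from Corollary 3 and Pinsker's inequality. If $w\ge\sqrt d$, apply Theorem 1 with $n=\lfloor w/2\rfloor$. Its measure has $\mathcal W\le w/2+\log w+O(1)\le w$. If $w<\sqrt d$, then $d>w_0^2$ and Proposition 4 applies. ∎

## 5 Proof of Theorem 1

The lemmas in this section and the next are proved in Appendix A.

Our curve is a rose with exponentially many, nearly orthogonal petals. Informally, the exact reverse process chooses a petal during a brief fluctuation of the noise. A sampler with few steps misses all such fluctuations and ends near the centre. Abrupt collapse onto one of exponentially many clusters is described by Biroli et al. (2024), and its short duration for random codes is noted by Chen et al. (2026).

**The curve.** Put $N=\lceil e^n\rceil$, $S=10^4n$, $r_0=1/200$ and $\eta=1/50$. Fix two smooth embedded planar arcs whose interiors lie in the open positive quadrant:

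* an *inner arc* from $(r_0,0)$ to $(0,r_0)$, contained in $\{\|x\|\le r_0\}$ and of length at most $2r_0$;
* an *outer arc* from $(1,0)$ to $(0,1)$, contained in $\{1\le\|x\|\le2\}$.

We choose both to continue the segments $[r_0,1]\times\{0\}$ and $\{0\}\times[r_0,1]$ smoothly.

Let $e_1,\dots,e_{2N}$ be the standard basis of $\mathbb R^{2N}$, indexed cyclically, and let $\rho_i=\sqrt{1+i/N}$. For $1\le i\le N$, the $i$-th *petal* lies in the plane of $e_{2i-1},e_{2i}$. It consists of the two *stems* $[r_0,\rho_i]e_{2i-1}$ and $[r_0,\rho_i]e_{2i}$, and the outer arc dilated by $\rho_i$. We join it to the next petal by the inner arc in the plane of $e_{2i},e_{2i+1}$.

This gives a smooth closed curve $\Gamma^\circ$. Let $\mu^\circ$ be its uniform measure and $m^\circ$ the corresponding posterior mean. Each point of $\Gamma^\circ$ has at most two nonzero coordinates, which are positive, and satisfies $\|x\|^2\le8$ and $\|x\|_1\le4$.

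We now reduce the ambient dimension. Choose unit vectors $u_1,\dots,u_N\in\mathbb R^{6n^7}$ with $|\langle u_i,u_j\rangle|\le n^{-3}$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Define a linear map by $\Phi e_{2i-1}=(u_i,0)$ and $\Phi e_{2i}=(0,u_i)$, and let $\Gamma=\Phi\Gamma^\circ$. The map $\Phi$ is an isometry on the plane of any two consecutive basis vectors, and
$$
|\langle\Phi x,\Phi x'\rangle-\langle x,x'\rangle|\le n^{-3}\|x\|_1\|x'\|_1\qquad(x,x'\in\mathbb R^{2N}).\tag{5}
$$
Set $M=\frac16\Gamma$ if $d=1$, and $M=\frac16(\Gamma\times S^{d-1})$ otherwise.

**Lemma 6.** *The map $\Phi$ sends $\mu^\circ$ to the uniform measure on $\Gamma$, and $M$ has the geometric properties listed in Theorem 1.*

For a product measure, (3) runs independently on the factors. Dilating the data by $6$ amounts to dividing every $s_k$ by $36$. It is therefore enough to treat the uniform measure on $\Gamma$, on a grid with $K\le cn$ and $s_K\ge S$. Its posterior mean is $m(s,u)=\Phi m^\circ(s,\Phi^\top u)$. We follow the vectors
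$$y_k=\Phi^\top\hat U_k/s_k\in\mathbb R^{2N}$$
and show that $\|y_K\|_\infty\le1/8$ with probability at least $0.9$.

We will use the following noise bound several times. Let $(\Xi_j)$ be a centred Gaussian process with independent increments and final covariance at most $S^{-1}I$. The maximal inequality and a union bound give
$$
\mathbb P\Big(\max_j\|\Phi^\top\Xi_j\|_\infty>\eta\Big)\le4Ne^{-2n}=o(1).\tag{6}
$$

**Before time $S$, the sampler follows pure noise.** The main estimate says that, at any fixed time, Brownian motion rarely produces a substantial drift.

**Lemma 7.** *For $0<s,h\le S$,*
$$\mathbb E\min\{1,\,h\|m(s,W_s)\|^2\}\lesssim\frac{\sqrt h}{n}+\frac1{n^2}.$$

Let $k_*$ be the first index with $s_{k_*}\ge S$. We claim that
$$
\mathbb P(\|y_{k_*}\|_\infty\le3\eta)\ge0.94-o(1).\tag{7}
$$
If $k_*=0$, this follows from (6). Otherwise put $\bar h_k=h_k$ for $k<k_*-1$ and $\bar h_{k_*-1}=1$. For a path $(z_k)_{k<k_*}$, define
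$$\mathcal E_j=\sum_{k\le j}\bar h_k\|m(s_k,z_k)\|^2 .$$
Let $Q$ be the law of $(W_{s_k})_{k<k_*}$. By Cauchy–Schwarz, $\sum_k\bar h_k^{1/2}\le\sqrt{KS}+1$. Lemma 7 therefore gives
$$\mathbb E_Q\min\{1,\mathcal E_{k_*-1}\}\lesssim\sqrt{K/n}+1/n .$$
For small $c$ and large $n$, Markov's inequality and (6) show that the event
$$\mathcal G=\big\{\mathcal E_{k_*-1}\le\eta^2,\ \ \|\Phi^\top z_{k_*-1}\|_\infty\le\eta s_{k_*}\big\}$$
has $Q(\mathcal G)\ge0.95$.

Let $\tilde Q$ be the law of (3), up to index $k_*-1$, when the drift at step $k$ is multiplied by $\mathbf 1\{\mathcal E_k\le\eta^2\}$. The chain rule gives $\mathsf{KL}(Q\|\tilde Q)\le\eta^2/2$, so $\mathsf{TV}(Q,\tilde Q)\le\eta/2$. On $\mathcal G$, the path density of $\tilde Q$ equals that of the unmodified sampler. Hence $\mathcal G$ has probability at least $0.94$ under the sampler.

Now write
$$
y_{k_*}=\frac{\Phi^\top\hat U_{k_*-1}}{s_{k_*}}+\frac{h_{k_*-1}}{s_{k_*}}\Phi^\top m(s_{k_*-1},\hat U_{k_*-1})+\frac{\sqrt{h_{k_*-1}}}{s_{k_*}}\Phi^\top Z_{k_*-1}.
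$$
On $\mathcal G$, the first two terms each have supremum norm at most $\eta$. The third is controlled by (6). This proves (7).

**After time $S$, the sampler stays near the centre.**

**Lemma 8.** *If $s\ge S$ and $\|y\|_\infty\le1/8$, then for every coordinate $l$,*
$$0\le m^\circ_l(s,sy)\le\max\{y_l,r_0\}+2s^{-1/2}.$$

Put $\zeta_k=\sqrt{h_k}\,\Phi^\top Z_k/s_{k+1}$. The update (3) reads
$$y_{k+1}=\frac{s_k}{s_{k+1}}y_k+\frac{h_k}{s_{k+1}}\Phi^\top\Phi\,m^\circ(s_k,s_ky_k)+\zeta_k .$$
By (5), applying $\Phi^\top\Phi$ changes each coordinate of $m^\circ$ by at most $4n^{-3}$. Also $h_k/(s_{k+1}\sqrt{s_k})\le2(s_k^{-1/2}-s_{k+1}^{-1/2})$. Thus, whenever $k\ge k_*$ and $\|y_k\|_\infty\le1/8$,
$$
\min\{y_{k,l},0\}-4n^{-3}\ \le\ y_{k+1,l}-\zeta_{k,l}\ \le\ \max\{y_{k,l},r_0\}+4\big(s_k^{-1/2}-s_{k+1}^{-1/2}\big)+4n^{-3}.\tag{8}
$$
We have $\sum_{k\ge k_*}h_k/s_{k+1}^2\le1/S$. By (6), with probability $1-o(1)$, every sum of consecutive $\zeta_k$ with $k\ge k_*$ has supremum norm at most $2\eta$.

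Work on this event and on the event in (7), and argue by induction on $k$. To bound $y_{k,l}$ from above, sum (8) from the last index at which this coordinate was at most $3\eta$. To bound it from below, sum from the last index at which it was at least $-3\eta$. Since $r_0\le3\eta$, we obtain
$$|y_{k,l}|\le5\eta+4S^{-1/2}+4Kn^{-3}\le1/8 .$$
This closes the induction, so $\mathbb P(\|y_K\|_\infty\le1/8)\ge0.9$.

**Comparison with the target.** The curve $\Gamma^\circ$ has length at least $3N$, and its part in $\{\|x\|_\infty\le1/4\}$ has length at most $N/2$. By (5) and (6),
$$\mathbb P\big(\|\Phi^\top U_{s_K}/s_K\|_\infty\le1/8\big)\le1/6+o(1).$$
The two probabilities differ by more than $1/2$. ∎

## 6 Proof of Theorem 2

Comparing DDPM with the exact reverse process costs order $d\kappa$ even for Gaussian data, because each step injects slightly too little noise along the manifold. We compare it instead with a process that has the correct marginals but refreshes its tangential noise more slowly.

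Changing the joint law while keeping the marginals given $X$ is the idea behind DDIM (Song et al., 2021). Other auxiliary chains give second-order rates in the ambient dimension (Jain and Zhang, 2025; Jiao et al., 2025). Ours depends on the tangent space at the clean sample.

Let $P$ be the orthogonal projection onto the tangent space of $M$ at $X$. Write $\mathcal D_k=\mathsf{KL}(U_{s_k}\|\hat U_k)$.

**Lemma 9.** *Fix $k$ and write $s=s_k$, $h=h_k$. Let $\beta\in[0,1)$ and $\alpha=\sqrt{1+\beta h/s}-1$. Then*
$$
\begin{aligned}
\mathcal D_{k+1}-\mathcal D_k\le{}&h\,\mathbb E\|\hat m_k(U_s)-m_s\|^2+\frac12\int_s^{s+h}\big(\operatorname{mmse}(s)-\operatorname{mmse}(r)\big)\,dr\\
&-\alpha\,\mathbb E\langle m_s-X,PW_s\rangle+\frac{\alpha^2sd}{h}-\frac d2\big(\beta+\log(1-\beta)\big).
\end{aligned}
$$

For $\beta=0$ this is the martingale bound of Potaptchik et al., in the information-theoretic form of Reeves and Pfister (2025). To use $\beta>0$, we bring in the geometry. Put $a=J/d$ and
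$$
\xi_s=\nabla_M\log p_0(X)+H(X)+PW_s,\qquad V_s=m_s-X-\frac{\xi_s}{s+a},\qquad v(s)=\mathbb E\|V_s\|^2 .
$$

**Lemma 10.** *We have $\mathbb E[V_s\mid(U_r)_{r\le s}]=0$ and $\mathbb E\langle V_s,\xi_s\rangle=0$. Moreover,*
$$\operatorname{mmse}(s)=\frac d{s+a}+v(s),\qquad \int_0^\infty v(s)\,ds=2\mathcal W(\mu).$$

The formula for $\operatorname{mmse}$ is a van Trees inequality on $M$ with its remainder. The integral formula expresses the deficit as the total remainder, and in particular recovers $\mathcal W\ge0$. For flat space, related deficit formulas appear in Eldan et al. (2020).

The cross term in Lemma 9 is
$$
\mathbb E\langle m_s-X,PW_s\rangle=\frac{sd}{s+a}+\theta(s),\qquad\text{where }\theta(s)=\mathbb E\langle V_s,PW_s\rangle.\tag{9}
$$
Cauchy–Schwarz would bound $\theta$ with a factor $\sqrt d$. Comparing $V$ at two different times removes this factor. Define
$$\bar v(s)=\frac4s\int_{s/4}^{s/2}v(r)\,dr,\qquad g=3v+\bar v .$$

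**Lemma 11.** *For all $s>0$, we have $|\theta(s)|\le(s+a)g(s)$ and $s\,v'(s)\le2g(s)$.*

Apply Lemma 9 with $\beta_k=h_k/(s_k+a)\le\kappa$. The corresponding $\alpha_k$ satisfies
$$2\alpha_k+\alpha_k^2=\frac{\beta_kh_k}{s_k},\qquad\text{hence}\qquad \alpha_k\le\frac{\beta_kh_k}{2s_k}\le\frac{\kappa\beta_k}{2}.$$
Insert Lemma 10 and (9). The terms proportional to $d$ add up to
$$
\frac d2\big(-\log(1-\beta_k^2)-\beta_k^2\big)+\frac{d\alpha_k^2s_k}{h_k}\Big(1+\frac{\beta_k}2\Big)\le\frac{d\beta_k^4}3+\frac{5d\kappa\beta_k^2}{16}\le\frac{d\kappa\beta_k^2}2 .
$$
In particular, the terms of order $d\beta_k^2$ cancel. Since $\beta_k\le\frac54\log(1+\beta_k)$ and $1+\beta_k=(s_{k+1}+a)/(s_k+a)$, the sum over $k$ is at most $d\kappa^2\log(1+s_K/a)$. Bounding $\theta$ by Lemma 11, we obtain
$$
\mathcal D_K\le\mathcal D_0+\varepsilon_{\rm score}^2+d\kappa^2\log\Big(1+\frac{s_K}a\Big)+\frac R2+\frac\kappa2\sum_{k<K}h_kg(s_k),\tag{10}
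$$
where
$$R=\sum_{k<K}\int_{s_k}^{s_{k+1}}\big(v(s_k)-v(s)\big)\,ds .$$

Let $\Omega=\int_0^{s_K}v\le2\mathcal W$. Fubini's theorem gives $\int_0^{s_K}\bar v\le(4\log2)\Omega$, so $\int_0^{s_K}g\le6\Omega$. Integration by parts gives $\int_0^{s_K}s(-v')\,ds\le\Omega$. Using $(-v')_+=-v'+(v')_+$ and Lemma 11,
$$
R=\sum_{k<K}\int_{s_k}^{s_{k+1}}(s_{k+1}-s)(-v'(s))\,ds\le\kappa\int_0^{s_K}s\,(-v')_+\,ds\le13\kappa\Omega .
$$
It follows that $\sum_kh_kv(s_k)\le\Omega+R\le7.5\,\Omega$. For each $r$, the steps starting in $[2r,4r]$ have total length at most $4r$. Therefore
$$
\sum_kh_k\bar v(s_k)=4\int_0^{s_K}v(r)\sum_{k:\,2r\le s_k\le4r}\frac{h_k}{s_k}\,dr\le8\Omega .
$$
The last two terms of (10) thus total at most $22\kappa\Omega\le44\kappa\mathcal W$.

By convexity of KL, $\mathcal D_0\le s_0\mathbb E\|X\|^2/2\le e^{-2T}$. Lemma 10 at $s=0$ gives $d/a\le\operatorname{mmse}(0)\le1$, and $s_K\le1/(2\delta)$. Hence $s_K/a\le1/(d\delta)$. Finally, $\mathcal D_K=\mathsf{KL}(X_\delta\|\hat Y_{T-\delta})$ by rescaling. ∎

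**Remark.** By (4), $\Omega=2I(s_K)-d\log(1+s_K/a)$. The discretization error in (10) is therefore always $O(\kappa I(s_K))$. The gain is that the information $\frac d2\log(1+s_K/a)$, which a $d$-dimensional Gaussian would also carry, is charged only at second order.

## 7 Conclusion & Future Work

At constant accuracy, the worst-case iteration complexity of DDPM on manifolds is $\sqrt d+\mathcal W$, up to logarithms. The bound $dC$ of Potaptchik et al. cannot be improved under their assumptions, because these allow a deficit of order $dC$.

The characterization is a worst-case one. Particular measures with a large deficit, such as products, can be easier. Our lower bounds concern DDPM, and do not apply to the adaptive samplers cited in the introduction.

Two questions remain. For KL error $\varepsilon^2$, Corollary 3 uses about $\sqrt d/\varepsilon+\mathcal W/\varepsilon^2$ steps, and we do not know whether the second term can be reduced to $\mathcal W/\varepsilon$. It would also be useful to obtain the square-root rate for densities that are bounded but not differentiable.

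## Appendix A: Proofs of Lemmas

### Proof of Lemma 6

Each stem and arc lies in a plane on which $\Phi$ is an isometry, so $\Phi$ preserves arc length.

By Federer (1959, Theorem 4.18), the reach of a closed submanifold is
$$\inf_{x\ne x'}\frac{\|x'-x\|^2}{2\operatorname{dist}(x'-x,T_x)},$$
where $T_x$ is the tangent space at $x$. After relabelling coordinates, any two points of $\Gamma^\circ$, together with their tangent lines, occur on a curve of the same form with six petals and dilation factors in $[1,\sqrt2]$. These curves form a compact smooth family of embeddings. Their reaches are therefore bounded below, and so is that of $\Gamma^\circ$.

The vectors in Federer's formula have at most four nonzero coordinates. By (5), $\Phi$ changes their squared norms by a factor in $[1-4n^{-3},1+4n^{-3}]$. Hence $\Gamma$ is embedded and has reach $\gtrsim1$. In particular its curvature is $O(1)$, and $\Phi$ sends $\mu^\circ$ to its uniform measure.

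The reach of a product is the smaller of the two reaches. Also, $M$ lies in the ball of radius $1/2$. The length of $\Gamma$ is $\asymp N$, and Stirling's formula gives
$$\log\operatorname{Vol}S^{d-1}=\tfrac d2\log(2\pi e/d)+\tfrac12\log d+O(1).$$
This proves the volume bound. On $6M$ we have $J\le d^2+O(1)$. The bound on $\mathcal W$ now follows from (2) and scale invariance. ∎

### Proof of Lemma 7

For $x\in\Gamma^\circ$ put $\ell(x)=\exp(\langle W_s,\Phi x\rangle-s\|x\|^2/2)$. Let $L=\int\ell\,d\mu^\circ$ and $A=\int x\ell(x)\,\mu^\circ(dx)$, so that $m(s,W_s)=\Phi A/L$. We have $\mathbb E\ell(x)=1$, and (5) gives
$$
\|m(s,W_s)\|^2\le\frac{\|A\|^2}{L^2}+16n^{-3},\qquad \mathbb E[\ell(x)\ell(x')]\le(1+O(n^{-2}))\,e^{s\langle x,x'\rangle}.\tag{11}
$$

The inner arcs have total mass $\omega\asymp1$. Distinct inner arcs are orthogonal, and $sr_0^2\le n/4$. Their contribution to $L$ therefore has mean $\omega$ and variance $\lesssim n^{-2}+e^{n/4}/N$. Chebyshev's inequality gives $\mathbb P(L<\omega/2)\lesssim n^{-2}$. Since $hn^{-3}\lesssim n^{-2}$, it remains to bound $\mathbb E\min\{1,h\|A\|^2\}$.

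Suppose first that $s\le n/20$. Two independent points of $\Gamma^\circ$ are orthogonal except with probability $O(1/N)$. By (11), $\mathbb E\|A\|^2\lesssim e^{8s}/N\le e^{-3n/5}$, which is sufficient.

Now let $s\ge n/20$. Split $A=A_{\rm in}+\sum_iA_i$ into the contributions of the inner arcs and the petals. By (11), $\mathbb E\|A_{\rm in}\|^2\lesssim e^{n/4}/N$. The $A_i$ are mutually orthogonal, so
$$
\mathbb E\min\{1,h\|A\|^2\}\lesssim n^{-2}+\sum_{i=1}^N\mathbb E\min\{1,h\|A_i\|^2\}.\tag{12}
$$

Let $\Pi\subset\mathbb R^2$ be the outer arc together with the two axis segments from radius $r_0/2$ to radius $1$. Let $\nu$ be its uniform measure. For a planar Brownian motion $B$, define
$$G_t=\int e^{\langle B_t,x\rangle-t\|x\|^2/2}\,\nu(dx).$$
The $i$-th petal is contained in a copy of $\rho_i\Pi$. Hence $\|A_i\|$ is at most $O(1/N)$ times a variable with the law of $G_{s\rho_i^2}$. Put
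$$\lambda=\frac{\sqrt h}N,\qquad F(z)=\frac{z^2}{(1+z)^2},\qquad \phi(t)=\mathbb EF(\lambda G_t).$$
Since $\min\{1,z^2\}\le4F(z)$, the $i$-th summand of (12) is $\lesssim\phi(s\rho_i^2)$.

We have $dG_t=G_t\langle\bar x_t,dB_t\rangle$, where $\bar x_t$ lies in the convex hull of $\Pi$. Every point of $\Pi$ satisfies $x_1+x_2\ge r_0/2$, so $r_0/3\le\|\bar x_t\|\le2$. Itô's formula gives
$$\frac d{dt}\mathbb E\log(1+\lambda G_t)=-\tfrac12\mathbb E\big[\|\bar x_t\|^2F(\lambda G_t)\big].$$
It follows that $\int_0^\infty\phi\le18r_0^{-2}\log(1+\lambda)\lesssim\lambda$.

Since $|z^2F''(z)|\le2F(z)$, Itô's formula also gives $|\phi'|\le4\phi$. The points $s\rho_i^2$ have spacing $s/N\le1$. Therefore
$$\sum_{i=1}^N\phi(s\rho_i^2)\lesssim\frac Ns\int_0^\infty\phi\lesssim\frac{\sqrt h}{n}.\qquad∎$$

### Proof of Lemma 8

The posterior has density proportional to $\exp(s\langle y,x\rangle-s\|x\|^2/2)$ with respect to $\mu^\circ$, and $|\langle y,x\rangle|\le\sqrt2\|x\|/8$ on $\Gamma^\circ$. The exponent is at most $-0.32s$ on the outer arcs and at least $-0.01s$ on the inner arcs. Hence the outer arcs have posterior mass $O(e^{-0.3s})$.

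Put $r=\max\{y_l,r_0\}$. Away from the outer arcs, $(x_l-r)_+$ is nonzero only on the part of the $l$-th stem beyond $r$. Conditional on that part, $u=x_l-r$ has density proportional to $e^{-s(u+r-y_l)^2/2}$ on an interval starting at $0$. Since $r\ge y_l$, the ratio of this density to $e^{-su^2/2}$ is nonincreasing. Its mean is therefore at most that of the corresponding half-normal law, which is below $s^{-1/2}$.

The posterior mean of $(x_l-r)_+$ is thus at most $s^{-1/2}+O(e^{-0.3s})\le2s^{-1/2}$ for large $n$. The lower bound holds because all coordinates on $\Gamma^\circ$ are nonnegative. ∎

### Proof of Lemma 9

Write $U=U_s$. With an independent standard normal vector $Z$, define
$$U'=(s+h)X+(I+\alpha P)W_s+\sqrt h\,(I-\beta P)^{1/2}Z .$$
Since $(1+\alpha)^2s+(1-\beta)h=s+h$, the pair $(X,U')$ has the law of $(X,U_{s+h})$.

Let $Q_u=\mathcal N(u+h\hat m_k(u),hI)$ be the transition kernel of (3). Data processing and the chain rule give
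$$
\mathcal D_{k+1}-\mathcal D_k\le\mathbb E\,\mathsf{KL}\big(\operatorname{Law}(U'\mid U)\,\|\,Q_U\big)=\mathbb E\,\mathsf{KL}\big(\operatorname{Law}(U'\mid U,X)\,\|\,Q_U\big)-I(X;U'\mid U).
$$
The conditional mutual information satisfies
$$I(X;U'\mid U)=I(X;U,U')-I(s)\ge I(s+h)-I(s)=\frac12\int_s^{s+h}\operatorname{mmse}(r)\,dr .$$

Given $(U,X)$, the vector $U'$ is Gaussian with mean $U+hX+\alpha PW_s$ and covariance $h(I-\beta P)$. Put $\Delta=\hat m_k(U)-m_s$. The expected divergence between the two Gaussians is
$$\frac1{2h}\mathbb E\|h(X-m_s)+\alpha PW_s-h\Delta\|^2-\frac d2\big(\beta+\log(1-\beta)\big).$$
To finish, expand the square and use $\mathbb E\langle X-m_s,\Delta\rangle=0$, $\mathbb E\|PW_s\|^2=sd$ and
$$-\alpha\,\mathbb E\langle PW_s,\Delta\rangle\le\frac{\alpha^2sd}{2h}+\frac h2\mathbb E\|\Delta\|^2.\qquad∎$$

### Proof of Lemma 10

For a $C^1$ field $F:M\to\mathbb R^D$, the divergence theorem reads $\int_M\operatorname{div}_MF=-\int_M\langle F,H\rangle$. Hence, for any positive $C^1$ density $p$,
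$$\int_Mp\operatorname{div}_MF=-\int_Mp\,\langle F,\nabla_M\log p+H\rangle .$$
If $p$ is the posterior density given $U_s$, then $\nabla_M\log p+H$ evaluated at $X$ equals $\xi_s$. Taking $F$ constant, and then $F(x)=x$, gives
$$\mathbb E[\xi_s\mid U_s]=0,\qquad \mathbb E\langle m_s-X,\xi_s\rangle=d .$$
The vector $H$ is normal to $M$ and $W$ is independent of $X$, so $\mathbb E\|\xi_s\|^2=J+sd=d(s+a)$. These identities give $a>0$, $\mathbb E\langle V_s,\xi_s\rangle=0$ and the formula for $\operatorname{mmse}$. The conditional mean of $V_s$ vanishes because $V_s$ is a function of $(X,U_s)$, and the posterior depends on the observed path only through $U_s$.

By (4),
$$\frac12\int_0^sv=I(s)-\frac d2\log(1+s/a).$$
It remains to find the limit as $s\to\infty$. Bayes' formula gives $I(s)-\frac d2\log s=-\mathbb E\log\Psi_s$, where
$$\Psi_s=s^{d/2}\int\exp\Big(\sqrt s\,\langle Z,x-X\rangle-\frac s2\|x-X\|^2\Big)\mu(dx)$$
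and $Z$ is an independent standard normal vector.

By Assumption 1, a ball of radius $r$ centred on $M$ has mass at most $C_\mu r^d$, and at least $c_\mu r^d$ when $r\le1$. Rescaling by $\sqrt s$ around $X$ therefore gives, pointwise,
$$\Psi_s\longrightarrow p_0(X)(2\pi)^{d/2}e^{\|PZ\|^2/2}.$$
For $s\ge1$ we also have $|\log\Psi_s|\le C'_\mu(1+\|Z\|^2)$. For the lower bound on $\Psi_s$, restrict the integral to $\|x-X\|\le s^{-1/2}$. For the upper bound, use $\sqrt s\langle Z,y\rangle\le\|Z\|^2+s\|y\|^2/4$. Dominated convergence now yields
$$I(s)-\tfrac d2\log s\longrightarrow-\mathbb E\log p_0(X)-\tfrac d2\log(2\pi e).$$
Adding $\frac d2\log a$ gives $\mathcal W(\mu)$. ∎

### Proof of Lemma 11

Let $r<s$. The difference $m_r-m_s$ is determined by the observations up to time $s$. Lemma 10 therefore gives
$$\mathbb E\langle V_s,m_r-X\rangle=\mathbb E\langle V_s,m_s-X\rangle=v(s).$$
Next, $\xi_r=\xi_s-P(W_s-W_r)$ and $\mathbb E[W_s-W_r\mid X,W_s]=(1-r/s)W_s$. Since $V_s$ is a function of $(X,W_s)$,
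$$\mathbb E\langle V_s,\xi_r\rangle=-(1-r/s)\,\theta(s).$$
Combining these two identities gives
$$\mathbb E\langle V_s,V_r\rangle=v(s)+\frac{s-r}{s(r+a)}\,\theta(s).$$
The left side is at most $(v(s)+v(r))/2$ in absolute value. For $r\le s/2$ it follows that $|\theta(s)|\le(s+a)(3v(s)+v(r))$. Averaging over $r\in[s/4,s/2]$ proves the first claim.

Gaussian integration by parts, conditional on $X$, shows that the left side of (9) equals $s\,\mathbb E\operatorname{tr}(\Sigma_sP)$. Together with (4), this gives
$$0\le\mathbb E\Big\|\Sigma_s-\frac P{s+a}\Big\|_F^2=-v'(s)-\frac{2\theta(s)}{s(s+a)}.$$
The second claim now follows from the first. ∎

## Appendix B: Proof of Proposition 4

First take $\mu=\mathcal N(0,a^{-1}I_d)$ with $a=2d$, so that $m(s,u)=u/(s+a)$. Put $s_{-1}=0$, $h_{-1}=s_0$ and $b_k=s_k+a$. By (3),
$$\frac{\hat U_{k+1}}{b_{k+1}}=\frac{\hat U_k}{b_k}+\frac{\sqrt{h_k}}{b_{k+1}}Z_k .$$
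Thus $\hat U_K/b_K$ and $U_{s_K}/b_K$ are centred isotropic Gaussians, with coordinate variances
$$\hat\tau=\sum_{k=-1}^{K-1}\frac{h_k}{b_{k+1}^2},\qquad \tau=\frac1a-\frac1{b_K}=\sum_{k=-1}^{K-1}\frac{h_k}{b_kb_{k+1}}.$$
The assumption on $\delta$ gives $b_K\ge4a$. By Cauchy–Schwarz,
$$
\tau-\hat\tau=\sum_kb_k\big(b_k^{-1}-b_{k+1}^{-1}\big)^2\ge\sum_k\big(b_k^{-1/2}-b_{k+1}^{-1/2}\big)^2\ge\frac1{4a(K+1)} .
$$
Hence $\hat\tau\le(1-2\varrho)\tau$ with $\varrho=1/(8(K+1))$. Test whether the squared norm exceeds $(1-\varrho)\tau d$. Chebyshev's inequality shows that the total variation distance is at least $1-4/(d\varrho^2)\ge3/4$.

To obtain a compact example, fix a smooth closed hypersurface $M_1\subset\mathbb R^{d+1}$ that meets the unit ball exactly in the unit disc of $\mathbb R^d\times\{0\}$. Let $\mu_R$ have density proportional to $e^{-a\|x\|^2/2}$ on $RM_1$. Outside the flat disc this weight is at most $e^{-aR^2/2}$. The volume and all integrands in (2) grow at most polynomially in $R$. As $R\to\infty$, the measures $\mu_R$ therefore converge to the Gaussian in total variation, $\mathcal W(\mu_R)\to0$, and the second moment tends to $1/2$.

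For each $s>0$ the posterior means converge pointwise, since they are ratios of integrals of bounded functions. For the fixed schedule, the path densities of (3) then converge pointwise, and so the output laws converge in total variation by Scheffé's lemma. Any sufficiently large $R$ proves the proposition. ∎
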